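# An $O(\log^3\Gamma)$-approximate reformulation for a two-stage robust metric facility location problem

Claude

*Autonomous unpublished manuscript*

Keywords: *Two-stage Robustness, Integer Recourse, Approximation Algorithm, Location Problem*

## 1 Introduction

### 1.1 Problem statement

A company that opens facilities before knowing its demand must later decide which clients to keep and how to supply them. Lefebvre, Malaguti and Monaci [13] studied such a Facility Location Problem (FLP), in which capacities are hard, at most $\Gamma$ demands deviate from their nominal value, and a client pays only if fully served. They obtained an exact method by moving the uncertainty into the objective. Their reformulation is still a min-max-min problem, and their experiments stop at 12 sites and 24 clients.

In this paper, we show that for metric transportation costs the two inner levels can be removed altogether. What remains is a collection of independent deterministic covering problems. The loss, measured on worst-case costs plus lost revenue, is a factor $O(\log^3(\Gamma+1))$. It depends neither on the number of sites and clients nor on the size of the data, and no capacity is violated.

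Formally, each site $i\in V_1$ has an opening cost $f_i$ and a capacity $q_i$. Each client $j\in V_2$ has a nominal demand $\bar d_j$, a deviation $\tilde d_j$ and a unit revenue $p_j$. We let $V=V_1\cup V_2$ and $n=|V|$. All data are nonnegative integers, and $1\le\Gamma\le|V_2|$. Except in Section 3, the unit transportation cost $t$ is a metric on $V$, with zero distances allowed.

### 1.2 Two-stage robust modeling

We use the budgeted uncertainty of [2]. A scenario is a pair $(L,H)$ of disjoint sets of clients with $|L|+|H|\le\Gamma$. The demand $d_j$ equals $\bar d_j-\tilde d_j$ on $L$, $\bar d_j+\tilde d_j$ on $H$, and $\bar d_j$ elsewhere. Given a here-and-now decision $x\in\{0,1\}^{V_1}$, the wait-and-see cost is

$$Q(x,L,H)=\min_{s\ge0,\ y\in\{0,1\}^{V_2}}\Big\{\sum_{i,j}t(i,j)s_{ij}+\sum_jp_jd_j(1-y_j):\ \sum_is_{ij}\ge d_jy_j\ \forall j,\ \ \sum_js_{ij}\le q_ix_i\ \forall i\Big\}.$$

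Let $R(L,H)=\sum_jp_jd_j$. The problem of [13], for which we assume $\tilde d\le\bar d$, is to maximize the worst-case profit

$$\Phi(x)=\min_{(L,H)}\{R(L,H)-Q(x,L,H)\}-f^\top x.$$

No multiplicative guarantee on $\Phi$ itself is possible unless P = NP (Section 3). As is usual for prize-collecting problems, we minimize the *shortfall* $G$, which has the same optimal solutions. We also consider the *worst-case cost* $Z$, which does not require $\tilde d\le\bar d$:

$$G(x)=R(\emptyset,\emptyset)-\Phi(x),\qquad Z(x)=f^\top x+\max_{|H|\le\Gamma}Q(x,\emptyset,H).\tag{1}$$

Exact methods for this class of problems appear in [13, 14, 19], and many two-stage problems with integer recourse are $\Sigma_3^p$-complete [8]. The deterministic FLP with hard capacities has a constant-factor approximation [17]. The robust covering algorithms of [5, 11] allow integer recourse but rely on subadditivity of the recourse cost, which fails when clients compete for capacity.

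The closest result is the $O(\log\Gamma/\log\log\Gamma)$-approximation of El Housni, Goyal and Shmoys [4]. In their model, any number of supply units can be bought at each site, demands are unitary, and the recourse is only an assignment. Their ratio remains better than ours in that setting. To our knowledge, no polylogarithmic guarantee has been published with hard capacities and integer recourse. Our main contribution, Theorem 4, is a randomized $O(\log^3(\Gamma+1))$-approximation for both objectives in (1) under metric costs. It includes a polynomial-time rule for the wait-and-see decision.

The next sub-section shows why two natural simplifications fail. Section 2 derives the reformulation, and Section 3 discusses its assumptions.

**Remark 1.** *If $\tilde d\le\bar d$, an $\alpha$-approximate solution for $Z$ is $(2\alpha+1)$-approximate for $G$.*

*Proof.* Let $\Delta$ be the sum of the $\Gamma$ largest values $p_j\tilde d_j$. The cost $Q$ is nondecreasing in the demands and $|R(L,H)-R(\emptyset,\emptyset)|\le\Delta$, so $|G-Z|\le\Delta$. Placing those $\Gamma$ clients in $L$ shows that $G\ge\Delta$. Hence $Z\le2G$, and $G(\hat x)\le\alpha\min Z+\Delta\le(2\alpha+1)\min G$. □

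### 1.3 A small example

Consider $h$ towns, too far apart for shipping to be worthwhile, and let $\Gamma=1$. Each town has a free site of capacity $D$, a site of capacity 1 and cost $c\ge1$, and one client with $\bar d=D$ and $\tilde d=p=1$. Opening all paid sites gives a shortfall of $hc+1$. If one stays closed, its client may have to be dropped, and the shortfall is at least $D$. Opening none gives exactly $D$.

Let $c=1$ and let $D$ be large. If $y$ is relaxed to be continuous, opening no paid site has shortfall 1 and is optimal. In the true problem, this design is worse than the best by the unbounded factor $D/(h+1)$.

Now let $c=D$, so that the optimum is $D$. A plan that fixes the served clients in advance must drop the client or open the paid site in every town. It loses a factor $h$. A useful reformulation must therefore keep rejections both integral and adaptive.

## 2 Theoretical results

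By Remark 1, we only study $Z$. A scenario is now a set $H$ with $|H|\le\Gamma$, with demands $d_j(H)$. Rejecting a set $Y\subseteq V_2$ costs $\pi_H(Y)=\sum_{j\in Y}p_jd_j(H)$. The *net demand* $b(x,H,Y)\in\mathbb Z^V$ equals $-q_ix_i$ at site $i$, zero on $Y$, and $d_j(H)$ at every other client $j$. It can only decrease when $x$ or $Y$ grows.

A *potential* is a nonnegative 1-Lipschitz function on $V$. Let $T(b)$ be the supremum of $\langle b,\varphi\rangle=\sum_vb(v)\varphi(v)$ over all potentials. By LP duality, $T(b)$ is the least cost of a flow $F$ on $V$ whose net inflow $\partial F$ is at least $b$. By the triangle inequality,

$$Q(x,H):=Q(x,\emptyset,H)=\min_Y\{\pi_H(Y)+T(b(x,H,Y))\}.\tag{2}$$

We will replace the potentials by polynomially many fixed functions, each of which gives a robust knapsack problem. The support of a function is the set where it is nonzero. We often use that a sum of nonnegative $\lambda$-Lipschitz functions with disjoint supports equals their maximum, and so is $\lambda$-Lipschitz.

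**Decomposition of potentials.** A *chain* consists of functions $\chi_1,\dots,\chi_r:V\to[0,1]$ and positive weights $w_1,\dots,w_r$ such that $\chi_{k+1}=1$ on the support of $\chi_k$, $w_{k+1}\ge8w_k$, and each $w_k\chi_k$ is 128-Lipschitz. Its support is that of $\chi_r$. Every chain satisfies

$$\sum_kw_k|\chi_k(v)-\chi_k(v')|\le300\,t(v,v').\tag{3}$$

Indeed, let $k$ index the last nonzero term, with $\chi_k(v')<1$, say. Then all earlier functions vanish at $v'$. Terms $k$ and $k-1$ are each at most $128\,t(v,v')$. If a still earlier term is nonzero, then $\chi_{k-1}(v)=1$, so $w_{k-1}\le128\,t(v,v')$, and those earlier terms total at most $w_{k-1}/7$.

The next theorem is the geometric part of the reformulation. Telescoping over pairs of clusters at consecutive scales comes from cost approximators for transshipment [6, 18]. We also borrow the random partitions of [3, 15], the use of the local lemma from [10], and the indexing of scales by volume from [12]. Here, the numbers of families with disjoint supports must be independent of $n$ and of the distances.

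**Theorem 1.** *Let $A\subseteq V$ be a set of points, called anchors, at pairwise distance at least 1. Let $N\ge3$ be an integer, $m=\lceil2\log_2N\rceil$ and $M\ge\max(1,\operatorname{diam}V)$. In expected polynomial time, one can compute prices $u_a>0$ for $a\in A$, a family $\mathcal F$ of nonnegative functions and a family of chains with the following properties.*

1. *If $|A|<N$, then $u_a\ge M$ for all $a$. Otherwise, at least $N$ anchors lie within distance $64u_a$ of each $a$.*
2. *The functions of $\mathcal F$ are $256m$-Lipschitz and split into $O(m^2)$ colors. The chains split into at most $m$ further colors. Members of the same color have disjoint supports.*
3. *For every potential $\varphi$, some combination $\psi$ of the functions of $\mathcal F$ and the functions $w_k\chi_k$, with coefficients in $[0,1]$, satisfies $\psi\le\varphi$ on $V$ and $\psi(a)=\varphi(a)$ at every anchor with $\varphi(a)\le u_a$.*

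*Proof.* Let $\rho_\ell=8^{\ell-3}$, and let $\bar\ell$ be minimal with $\rho_{\bar\ell+1}\ge M$. Let $\nu(a,\rho)$ count the anchors within distance $\rho$ of $a$. An anchor $a$ is *active* at scale $\ell\in\{0,\dots,\bar\ell\}$ if $\nu(a,\rho_{\ell+2})<N$. Every anchor is active at scale 0. Let $\ell(a)$ be its last active scale and set $u_a=\rho_{\ell(a)+1}$. This gives property 1.

*Bumps.* Fix $\ell\in\{0,\dots,\bar\ell+1\}$ and write $\rho=\rho_\ell$. We build layers $0,\dots,m$ of *bumps*. These are $(8m/\rho)$-Lipschitz functions with values in $[0,1]$, whose supports have diameter at most $\rho$ and are disjoint within a layer.

Call an anchor *quiet* at scale $\ell$ if $\nu(a,\rho)<\sqrt2\,\nu(a,\rho/8)$. If two quiet anchors are within distance $7\rho/8$, their balls of radius $\rho/8$ share an anchor. Otherwise, the one with the smaller count would have $\nu(a,\rho)\ge2\nu(a,\rho/8)$. Thus the quiet anchors form groups of diameter at most $\rho/4$, at mutual distance more than $7\rho/8$. Layer 0 has the bump

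$$v\mapsto\min\{1,(3-8t(v,K)/\rho)^+\}$$

for each group $K$. It equals 1 within distance $\rho/4$ of $K$, and its support lies within distance $5\rho/8$ of every anchor of $K$.

For the other layers, set $\delta=\rho/(8m)$ and $R_k=\rho/4+(2k-1)\delta$ for $k=1,\dots,m$. In layer $k$, give the anchors independent uniform priorities. Assign each point to the first anchor within distance $R_k$, if any. Each resulting part $P$ gives the bump $\min\{1,t(v,V\setminus P)/\delta\}$, read as 1 if $P=V$.

Consider an anchor $a$ with $\nu(a,\rho)<N$. Say that layer $k$ succeeds for $a$ if the first anchor within distance $R_k+\delta$ of $a$ lies within distance $R_k-\delta$. In that case, the ball of radius $\delta$ around $a$ lies in one part, whose bump equals 1 at $a$. The success probability is $\nu(a,R_k-\delta)/\nu(a,R_k+\delta)$. The product of these $m$ probabilities telescopes and exceeds $1/N\ge2^{-m/2}$, so their sum is at least $m/\sqrt2$. All layers therefore fail with probability at most $e^{-m/\sqrt2}\le N^{-2}$.

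This failure event shares variables only with those of anchors within distance $\rho$ of $a$, hence with fewer than $N$ events, itself included. The algorithm of Moser and Tardos [16] avoids all bad events in expected polynomial time when each has probability at most $p$, each shares variables with at most $d$ others, and $ep(d+1)\le1$. We can thus ensure that every anchor with $\nu(a,\rho)<N$ has a bump equal to 1 at $a$.

*Pieces.* For $v\in V$ and $\theta\in(0,1]$, let $\beta_\ell(v,\theta)$ be the bump of scale $\ell$ and lowest layer whose value at $v$ is at least $\theta$, if there is one. For bumps $\beta,\beta'$ of scales $\ell,\ell+1$, let $h_{\beta\beta'}(v)$ be the measure of the set of $\theta$ selecting both. Then

$$h_{\beta\beta'}=\big(\min(\beta,\beta')-\max(W_\beta,W_{\beta'})\big)^+,$$

where $W_\beta$ is the maximum of the bumps in lower layers of the same scale, or zero in layer 0. The *piece* $16\rho_\ell h_{\beta\beta'}$ is therefore $256m$-Lipschitz. We keep it if its support contains an anchor active at scale $\ell$, and we fix one such anchor as its *witness*.

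Given a potential $\varphi$, put $\mu_\beta=(\min_{\operatorname{supp}\beta}\varphi-\rho_\ell)^+$ for a bump of scale $\ell\ge1$. At scale 0, $\varphi$ is constant on each support, and $\mu_\beta$ is that constant. If $v\in\operatorname{supp}\beta$ and $\ell\ge1$, then

$$(\varphi(v)-2\rho_\ell)^+\le\mu_\beta\le(\varphi(v)-\rho_\ell)^+.$$

For fixed $(v,\theta)$, the values $\mu_{\beta_\ell(v,\theta)}$, where defined, thus form a nonincreasing sequence in $[0,\varphi(v)]$. The difference between scales $\ell$ and $\ell+1$ is at most $16\rho_\ell$.

Let $\psi=\sum(\mu_\beta-\mu_{\beta'})h_{\beta\beta'}$, summed over the kept pieces. It combines them with coefficients in $[0,1]$. Telescoping for each $\theta$ gives $\psi\le\varphi$. At an anchor $a$, the bumps $\beta_\ell(a,\theta)$ exist up to scale $\ell(a)+1$, and their pieces are kept up to scale $\ell(a)$. The sequence starts at $\varphi(a)$, and it is zero at scale $\ell(a)+1$ if $\varphi(a)\le u_a$. This gives property 3, once the kept pieces are divided between $\mathcal F$ and the chains.

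*Colors.* A kept piece of scale $\ell$ is a *core* if its two bumps are the layer-0 bumps of one anchor, its *center*, that is quiet at both scales $\ell$ and $\ell+1$. Let $\mathcal F$ consist of the other kept pieces. Color such a piece, with witness $a$, by the sum of its two layer numbers, by $\ell\bmod3$, and by $\lfloor2\log_2\nu(a,\rho_{\ell+2})\rfloor$. There are $O(m^2)$ colors.

Suppose two distinct members of $\mathcal F$ are positive at $v$. If their scales are equal, their layer sums differ, because both selected layers are nondecreasing in $\theta$. It remains to treat scales $\ell$ and $\ell'\ge\ell+3$, with witnesses $a$ and $a'$. We have $t(a,v)\le\rho_\ell$. If $a$ were quiet at both $\ell'$ and $\ell'+1$, its two layer-0 bumps would equal 1 at $v$, and the coarser piece would be a core. Therefore, using $t(a,a')\le2\rho_{\ell'}$,

$$\nu(a',\rho_{\ell'+2})\ge\nu(a,\rho_{\ell'+1})\ge\sqrt2\,\nu(a,\rho_{\ell'-1})\ge\sqrt2\,\nu(a,\rho_{\ell+2}),$$

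and the colors differ.

*Chains.* The coarser bump of a core equals 1 on the support of its finer bump $\chi$. The core is thus $16\rho_\ell\chi$, which is 128-Lipschitz. Distinct cores of the same scale have disjoint supports. Let $O$ be the set of anchors within distance $\rho_\ell/8$ of the center. Then $O\subseteq\operatorname{supp}\chi$, and $|O|<N$ because the witness is active. Color the core by $\lfloor2\log_2|O|\rfloor$.

Take two cores of the same color with intersecting supports, scales $\ell<\ell'$, centers $a,a'$ and sets $O,O'$. Then $|O|>|O'|/\sqrt2$, and $O$ lies within distance $\rho_{\ell'}$ of $a'$. Since $a'$ is quiet, $O$ must meet $O'$. Hence $t(a,a')\le(\rho_\ell+\rho_{\ell'})/8$. The finer support then lies within distance $\rho_{\ell'}/4$ of $a'$, where the bump of the coarser core equals 1.

Moreover, two finer cores of this color inside the coarser one cannot have disjoint supports. Their sets $O$ would together contain more than $\sqrt2|O'|$ anchors, contradicting that $a'$ is quiet. The cores of each color therefore form chains with disjoint supports, with weights $16\rho_\ell$. □

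**Local problems.** Fix a guess $z>0$ of $\min Z$ and let $\varepsilon=z/\Gamma$. A client is *relevant* if $\tilde d_j>0$ and $p_j(\bar d_j+\tilde d_j)>9\varepsilon$. Its radius is $r_j=10\varepsilon/\tilde d_j$. Scan the relevant clients by nondecreasing radius, and make $j$ an anchor if no earlier anchor lies within distance $2r_j$. Every relevant client then has an anchor $a(j)$ with

$$\tilde d_j\,t(j,a(j))\le20\varepsilon.\tag{4}$$

The 1-Lipschitz functions $\zeta_a=(r_a-t(\cdot,a))^+$, for $a\in A$, have disjoint supports.

Apply Theorem 1 with $N=C_0\Gamma^2$, where $C_0$ is an absolute integer constant fixed in the proof of Theorem 3, and with $M$ specified below. We form the following *blocks* of functions, ignoring zero functions.

- Each function of $\mathcal F$ is a block and keeps its color.
- Each chain gives one block, of the chain's color, containing the functions $\omega_k=\sum_{k'\le k}w_{k'}\chi_{k'}$.
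- Each *ring* $w_{k-1}(\chi_k-\chi_{k-1})$, $k\ge2$, of a chain is a block. It receives a new color, determined by the chain's color and the parity of $k$.
- Each $\zeta_a$ is a block. These share one new color.

Let $V_B$ be the union of the supports in block $B$. Within a color, the sets $V_B$ are disjoint. The functions of color $c$ are $\Lambda_c$-Lipschitz, with $\Lambda_c$ equal to $256m$, 300, 300 and 1 in the four cases. Fix $\Lambda=O(m^3)$, depending only on $N$, with $\Lambda\ge\max(1,\sum_c\Lambda_c)$. Put

$$E=250\Lambda z,\qquad M=E+\operatorname{diam}V+1.$$

For a function $\eta$ in a block, define the local cost

$$Q_\eta(x,H)=\min_{Y\subseteq V_2\cap\operatorname{supp}\eta}\{\pi_H(Y)+\langle b(x,H,Y),\eta\rangle^+\}.$$

The budget $\Gamma$ couples these local problems. The next lemma replaces it with a price per deviating client.

**Lemma 1.** *Let $Z(x^*)\le z$. For each color $c$ there are numbers $s^*_B\ge0$ with $\sum_{B\in c}s_B^*\le\Lambda_cz$ such that*

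$$Q_\eta(x^*,H)\le s_B^*+2\Lambda_c\varepsilon|H\cap V_B|\qquad\text{for all }B\in c,\ \eta\in B,\ |H|\le\Gamma.$$

*Proof.* Choose one function $\eta_B$ in each block of color $c$. Given a scenario $H$, let $Y$ be optimal in (2) for $x^*$, with net demand $b$. The functions $\eta_B$ with $\langle b,\eta_B\rangle>0$ have a $\Lambda_c$-Lipschitz sum. Using $Y\cap\operatorname{supp}\eta_B$ in each block gives

$$\sum_{B\in c}Q_{\eta_B}(x^*,H)\le\pi_H(Y)+\Lambda_cT(b)\le\Lambda_cz.\tag{5}$$

Let $s_B^*$ be the maximum of $Q_\eta(x^*,H)-2\Lambda_c\varepsilon|H|$ over $\eta\in B$ and scenarios $H\subseteq V_B$, attained at $(\eta_B,H_B)$. It is nonnegative, since $H=\emptyset$ is allowed.

If $\sum_B|H_B|>\Gamma$, some subfamily has total size in $(\Gamma/2,\Gamma]$. Indeed, take a single set larger than $\Gamma/2$ if there is one, and otherwise add sets until the total exceeds $\Gamma/2$. The union of this subfamily violates (5). So the union of all the $H_B$ is a scenario, and (5) bounds $\sum_Bs^*_B$. □

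**Covering reformulation.** Write $\pi_j(H)=p_jd_j(H)$. For $\gamma\in\{0,\dots,\Gamma\}$ and $\tau\ge0$, define

$$D_\eta(\gamma,\tau)=\max_{|H|\le\gamma}\ \min_{0\le\xi\le1}\Big\{\sum_j\eta(j)d_j(H)(1-\xi_j):\ \sum_j\pi_j(H)\xi_j\le\tau,\ \ \xi_j=0\text{ if }\pi_j(H)>\tau\Big\},$$

where $j$ ranges over the clients in the support of $\eta$. For a block $B$ of color $c$ and a *slack* $s\ge0$, put $\tau_\gamma=s+2\Lambda_c\varepsilon\gamma$. The deterministic covering problem of $B$ is

$$\min_{x\in\{0,1\}^{V_1\cap V_B}}\Big\{\sum_if_ix_i:\ \sum_i\eta(i)q_ix_i\ge\max_{0\le\gamma\le\Gamma}\big(D_\eta(\gamma,\tau_\gamma)-\tau_\gamma\big)\quad\forall\eta\in B\Big\}.\tag{6}$$

**Lemma 2.** *Problem (6) can be written down in polynomial time. In the setting of Lemma 1, the restriction of $x^*$ is feasible whenever $s\ge s_B^*$. Conversely, let $x$ satisfy (6). For every $\eta\in B$ and every scenario $H$, one can compute in polynomial time a set $Y_\eta\subseteq V_2\cap\operatorname{supp}\eta$ with*

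$$\pi_H(Y_\eta)+\langle b(x,H,Y_\eta),\eta\rangle^+\le3\big(s+2\Lambda_c\varepsilon|H\cap V_B|\big).\tag{7}$$

*Proof.* By LP duality, the inner minimum in $D_\eta$ equals $\max_{\mu\ge0}\{\sum_j\kappa_j-\mu\tau\}$. Here $\kappa_j=\min\{\eta(j)d_j(H),\mu\pi_j(H)\}$ if $\pi_j(H)\le\tau$, and $\kappa_j=\eta(j)d_j(H)$ otherwise. An optimal $\mu$ is zero or one of the values $\eta(j)/p_j$ with $p_j>0$. For each such $\mu$, the best $H$ is found by sorting the changes in $\kappa_j$.

Let $s\ge s^*_B$ and $|H|\le\gamma$. Then $Q_\eta(x^*,H)\le\tau_\gamma$. A set attaining this local cost is feasible in the inner problem of $D_\eta(\gamma,\tau_\gamma)$, with value at most $\sum_i\eta(i)q_ix^*_i+\tau_\gamma$. Thus $x^*$ satisfies (6).

Conversely, let $\gamma=|H\cap V_B|$ and solve the inner problem for $H\cap V_B$ and $\tau_\gamma$. It is a fractional knapsack problem, so it has an optimal solution with at most one fractional coordinate. Rounding it up gives a set $Y_\eta$ of cost at most $2\tau_\gamma$. By (6), $\langle b(x,H,Y_\eta),\eta\rangle\le\tau_\gamma$. □

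A chain may contribute many rows to (6). They are nearly nested, so the local ratio technique of [1] applies.

**Lemma 3.** *When (6) is feasible, it can be approximated within a factor 6 in polynomial time.*

*Proof.* For a chain, divide row $k$ by $\sum_{k'\le k}w_{k'}$. All coefficients of site $i$ are then at most $q_i$. In every row after the first one containing $i$, its coefficient is at least $7q_i/8$. Replace $i$ by two items of cost $f_i$, one carrying its first nonzero coefficient and one carrying all the later ones. This at most doubles the optimum. Opening a site whenever one of its items is chosen preserves feasibility. A block with one row only needs items of the first kind.

We solve the new problem recursively. If no right-hand side is positive, return $\emptyset$. Otherwise, let row $k$ have the largest right-hand side $D$. Let $\hat a_i$ be the minimum of $D$ and the coefficient of item $i$ in row $k$. Subtract from the costs the largest multiple of $\hat a$ that keeps them nonnegative, and let $i_0$ be an item that now has cost zero. Remove $i_0$, subtract its column from the right-hand sides, and recursively obtain a set $X'$. Return $X=X'$ if this is feasible for the current problem, and $X=X'\cup\{i_0\}$ otherwise.

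By induction, $X$ is inclusion-minimal and 3-approximate for the reduced costs. Every feasible set has $\hat a$-weight at least $D$, so it suffices to show that $\hat a(X)\le3D$.

Each $i\in X$ with $\hat a_i>0$ has a critical row, which $X\setminus\{i\}$ violates. If one of these rows is $k$, then $\hat a(X)\le2D$. Otherwise, all these items are of the second kind. In the last of their critical rows, each has coefficient at least $7\hat a_i/8$, and deleting one of them leaves a total below $D$. Hence $\hat a(X)\le D+8D/7\le3D$. □

**Theorem 2.** *Given the blocks, one can in polynomial time either conclude that $z<\min Z$, or find $\hat x$, slacks $s_B\ge0$ and a set $Y^{\rm nom}$ such that:*

1. *$f^\top\hat x\le19\Lambda z$ and $\pi_\emptyset(Y^{\rm nom})+T(b(\hat x,\emptyset,Y^{\rm nom}))\le10z$;*
2. *$\hat x$ satisfies (6) for every block $B$ with slack $s_B$;*
3. *$\sum_{B\in c}s_B\le9\Lambda_cz$ for every color $c$.*

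*Proof.* Metric facility location with hard capacities and splittable demands has a polynomial-time 10-approximation [17]. Apply it to the nominal demands, adding at each client $j$ a site of capacity $\bar d_j$ and cost $p_j\bar d_j$. Opening that site has the same cost and the same effect on the net demand as rejecting $j$. If $Z(x^*)\le z$, we obtain a pair $(x^{\rm nom},Y^{\rm nom})$ of total cost at most $10z$.

For each block $B$ of color $c$, apply Lemma 3 to the feasible problems (6) with $s=2^kz/n$ and $0\le k\le\lceil\log_2(n\Lambda_c)\rceil$. Keep the pair $(x^B,s_B)$ minimizing $f^\top x^B+s_B$. If $Z(x^*)\le z$, one candidate slack lies in $[s_B^*,2s_B^*+z/n]$. A color has at most $n$ blocks, and they are disjoint, so Lemmas 1 and 2 give

$$\sum_{B\in c}(f^\top x^B+s_B)\le6f^\top x^*+2\Lambda_cz+z\le9\Lambda_cz.$$

If some block has no feasible candidate, or one of the bounds $10z$ and $9\Lambda_cz$ fails, then $z<\min Z$. Otherwise, let $\hat x$ open every site opened by $x^{\rm nom}$ or by some $x^B$. □

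**Wait-and-see decisions.** It remains to combine the local rejection sets. For a chain, their union may be too expensive. The next lemma shows that two of them suffice, once the rings are under control.

**Lemma 4.** *Fix $x$, $H$, a chain and a set $Y_0$, and write $b(Y)=b(x,H,Y)$. Let $e$ be the sum of $\langle b(Y_0),\eta\rangle^+$ over the rings $\eta$ of the chain. Suppose that sets $Y_1,\dots,Y_r$ satisfy $\langle b(Y_k),\omega_k\rangle^+\le\tau$. One can find in polynomial time at most two of them whose addition to $Y_0$ gives a set $Y$ with*

$$\sum_kw_k\langle b(Y),\chi_k\rangle^+\le\tau+2e.$$

*Proof.* Put $e_k=\langle b(Y_0),\chi_k-\chi_{k-1}\rangle^+$ for $k\ge2$, so that $e=\sum_kw_{k-1}e_k$. For $Y\supseteq Y_0$, define

$$J_k(Y)=\langle b(Y),\chi_k\rangle+\sum_{k'>k}e_{k'}.$$

This is nonincreasing in both $k$ and $Y$. Since the weights grow geometrically,

$$\sum_{k'\le k}w_{k'}J_{k'}(Y_0\cup Y_k)\le\tau+2e.\tag{8}$$

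Let $k$ be the largest index with $J_k(Y_0\cup Y_k)\ge0$, or zero if there is none. Take $Y=Y_0\cup Y_k\cup Y_{k+1}$, with $Y_{r+1}=\emptyset$. For $k'>k$, we have $J_{k'}(Y)\le J_{k+1}(Y_0\cup Y_{k+1})<0$. For $k'\le k$, we have $J_{k'}(Y)^+\le J_{k'}(Y_0\cup Y_k)$, as the latter is nonnegative. The claim follows from (8). □

**Theorem 3.** *Let $\hat x$ be returned by Theorem 2. For every scenario $H$, one can compute in polynomial time a set $Y'$ with $\pi_H(Y')+T(b(\hat x,H,Y'))=O(\Lambda z)$.*

*Proof.* We first find a cheap plan that may buy goods at some anchors, and then remove these purchases.

*Local rejections.* By Theorem 2, the bounds (7), counted once per block, total at most $33\Lambda z$. Reject the following clients:

- those in the sets $Y_\eta$ of all blocks other than the chain blocks;
- those of $H$ that have $\tilde d_j>0$ and are not relevant, at a cost of at most $9z$;
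- those of $Y^{\rm nom}$, except the clients $j\in H$ with $\tilde d_j>\bar d_j$, at a cost of at most $20z$.

Then apply Lemma 4 to every chain, using the sets given by (7). The resulting set $Y$ and its net demand $b=b(\hat x,H,Y)$ satisfy

$$\pi_H(Y)+\sum_{\eta\in\mathcal F}\langle b,\eta\rangle^++\sum_{\rm chains}\sum_kw_k\langle b,\chi_k\rangle^+\le99\Lambda z+29z,\tag{9}$$

because the bound of each block is used at most three times. Moreover, $b$ is at most $b(\hat x,\emptyset,Y^{\rm nom})$, except at relevant clients $j\in H$, where the excess is at most $2\tilde d_j$.

Let $A_H=\{a(j):j\in H\text{ relevant}\}$. Consider a potential $\varphi$ with $\varphi(a)\le u_a$ on $A_H$, and take $\psi$ from Theorem 1. By property 2 and (3), $\psi$ is $\Lambda$-Lipschitz. Thus $\varphi-\psi$ is nonnegative, $(1+\Lambda)$-Lipschitz and zero on $A_H$. Theorem 2 and (4) give $\langle b,\varphi-\psi\rangle\le(1+\Lambda)(10z+40z)$. Bounding $\langle b,\psi\rangle$ by (9), we obtain

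$$\langle b,\varphi\rangle\le E\qquad\text{for every potential with }\varphi(a)\le u_a\text{ on }A_H.\tag{10}$$

*Few anchors.* Suppose $|A|<N$. Then (10) applies to the constant potential $M>E$. Since $b$ is integral, $\sum_vb(v)\le0$. Any potential can therefore be shifted to have minimum zero without decreasing $\langle b,\varphi\rangle$. It is then bounded by $\operatorname{diam}V\le M$, so (10) applies. Hence $T(b)\le E$, and we take $Y'=Y$.

*Many anchors.* Suppose $|A|\ge N$. By LP duality, (10) gives a flow $F$ and purchases $g\ge0$, supported on $A_H$, with

$$\partial F+g\ge b,\qquad\operatorname{cost}(F)+\sum_au_ag_a\le E.$$

Let $s_a$ be the slack of the block $\{\zeta_a\}$. Call an anchor $a\notin A_H$ *available* if $s_a\le\varepsilon$, the support of $\zeta_a$ avoids $H$, and $|\langle\partial F,\zeta_a\rangle|\le\varepsilon/2$. We have $\sum_as_a\le9\Gamma\varepsilon$. Each arc has its endpoints in at most two of the supports, so $\sum_a|\langle\partial F,\zeta_a\rangle|\le2E$. At most $11\Gamma+4E/\varepsilon$ anchors are therefore unavailable.

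For an available anchor $a$, apply (7) to $\zeta_a$ and the scenario $\{a\}$. This gives a set $Y_a$ for which the left-hand side is at most $9\varepsilon$. Since $a$ is relevant, $a\notin Y_a$. In scenario $H$, all demands in the support of $\zeta_a$ are nominal. Hence

$$\pi_H(Y_a)\le9\varepsilon,\qquad\langle b(\hat x,H,Y\cup Y_a),\zeta_a\rangle\le9\varepsilon-\tilde d_ar_a=-\varepsilon.$$

The surplus $\sigma=\partial F+g-b(\hat x,H,Y\cup Y_a)$ is nonnegative and satisfies $\langle\sigma,\zeta_a\rangle\ge\varepsilon/2$. So rejecting $Y_a$ leaves at least $\varepsilon/(2r_a)$ unused units in the support of $\zeta_a$.

To each $a\in A_H$, assign $\lceil128u_ag_a/\varepsilon\rceil$ available anchors within distance $64u_a$, using no anchor twice. At most $\Gamma+128E/\varepsilon$ are needed in total. By property 1 of Theorem 1, a greedy choice succeeds if

$$N\ge12\Gamma+132E/\varepsilon=(12+33000\Lambda)\Gamma.$$

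Since $N=C_0\Gamma^2$ and $\Lambda=O(\log^3N)$, this holds for all $\Gamma\ge1$ once $C_0$ is a large enough absolute constant.

Let $Y'$ be the union of $Y$ and the sets $Y_{a'}$ of all assigned anchors. The added rejection cost is $O(E)$. If $a'$ is assigned to $a$, then $r_{a'}\le t(a,a')\le64u_a$. Thus $a'$ provides at least $\varepsilon/(128u_a)$ unused units within distance $128u_a$ of $a$. The supports are disjoint, so these units replace all the purchases simultaneously. Consequently,

$$T(b(\hat x,H,Y'))\le\operatorname{cost}(F)+128\sum_au_ag_a\le128E.\qquad□$$

We can now state the main result.

**Theorem 4.** *Suppose that transportation costs are metric. A randomized algorithm with expected polynomial running time always returns a design $\hat x$ with*

$$Z(\hat x)\le O(\log^3(\Gamma+1))\min_xZ(x).$$

*If $\tilde d\le\bar d$, the same bound holds for the shortfall $G$. The hidden constants are absolute. In every scenario, a wait-and-see decision achieving these bounds can be computed in polynomial time. It respects all capacities and serves each client entirely or not at all.*

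*Proof.* When Theorem 2 returns a design, Theorem 3 bounds its cost by $\alpha z$, for an explicit $\alpha=O(\Lambda)=O(\log^3(\Gamma+1))$. Start from a power of two $z<\min(1,1/\alpha)$, and double it until a design is returned. This takes polynomially many trials, since $\min Z\le\sum_jp_j(\bar d_j+\tilde d_j)$. In scenario $H$, reject $Y'$ and solve the remaining transportation problem.

If $\min Z=0$, the first trial succeeds, and its integral cost is below 1, hence zero. Otherwise, the final guess is at most $2\min Z$. For a scenario $(L,H)$, the decision computed for $H$ stays feasible and costs no more. Remark 1 then gives the bound for $G$. □

For sufficiently large $p_j$, and provided that all scenarios can be served, the algorithm rejects no positive demand. The bound on $Z$ therefore also covers the classical metric model with hard capacities and mandatory service.

## 3 Complexity results

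**Choice of objective.** Unless P = NP, the profit $\Phi$ admits no multiplicative guarantee. Take one site of capacity $q$ and cost $2q-1$, with $t=0$, $\tilde d=0$ and $p_j=2$. Opening it gives profit 1 if some demands sum to exactly $q$, and a negative profit otherwise. Any such guarantee would thus decide Subset Sum.

For $Z$ and $G$, taking $\tilde d=0$ with large revenues and capacities gives metric uncapacitated facility location. This has no approximation scheme unless P = NP [9]. So even for fixed $\Gamma$, the constant ratio of Theorem 4 cannot be brought arbitrarily close to 1.

**Metric assumption.** The following argument adapts the known reduction from Clique to finding small Hall violators, see [7].

**Theorem 5.** *For arbitrary transportation costs, approximating $Z$ or $G$ within a factor $2^n$ is NP-hard.*

*Proof.* Take an integer $k\ge4$ and a graph with at least $\Gamma=\binom k2$ edges. Each edge is a client with $\bar d=D$ and $\tilde d=p=1$. We create the following sites:

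- for each edge, a free site of capacity $D$, linked to that edge;
- for each vertex, a free site of capacity 1, linked to its incident edges;
- a free site of capacity $\Gamma-k-1$, linked to all edges;
- a site of capacity $\Gamma$ and cost $f_0$, linked to all edges.

Shipping along a link is free, and all other shipping costs $D$ per unit. We may assume that all free sites are open.

By Hall's theorem, the free sites serve every scenario at zero cost unless some set of at most $\Gamma$ edges outnumbers its endpoints by at least $\Gamma-k$. With $u<k$ endpoints this is impossible, since $\binom u2-u<\binom k2-k$. With at least $k$ endpoints, it happens exactly for the edge set of a $k$-clique.

If there is no such clique, both optima are at most $\Gamma$, while opening the paid site costs at least $f_0$. If there is one, leaving that site closed costs at least $D-\Gamma$, while opening it costs at most $f_0+\Gamma$. Take $f_0=2^n\Gamma+1$ and $D=2^n(f_0+\Gamma)+\Gamma+1$. A $2^n$-approximate design then opens the paid site if and only if the graph has a $k$-clique. □

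## 4 Conclusion

We considered the two-stage robust FLP with hard capacities, budgeted demand uncertainty and all-or-nothing service. For metric costs, we reduced it to one nominal problem and polynomially many independent covering problems. This gives an $O(\log^3(\Gamma+1))$-approximation of the worst-case cost and, when $\tilde d\le\bar d$, of the shortfall from nominal revenue. The constants in our analysis are large, and we have not tested the method computationally. We also do not know whether the ratio must grow with $\Gamma$.
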